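# Satisfaction of linear temporal logic specifications under Gaussian noise: a convexity law for output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which linear temporal logic formulae can be enforced by output feedback, avoidance included, on a continuous-time linear plant. The plant is square, controllable and observable, with unconstrained inputs, at least two outputs and no zero at the origin. White Gaussian noise of any positive intensity acts on all inputs and sensors. We prove that, under every controller, the points to which the output does not recur form a convex set almost surely, and that an observer-based setpoint scheme attains every open convex set. For bounded open regions with disjoint closures, this gives an exact convex hull test for Boolean combinations of recurrence formulae. We also show that, after a start-up transient, all feasible formulae can be satisfied with probability arbitrarily close to one if and only if the regions are in convex position. Without convex position and with three or more outputs, it is undecidable whether a given formula can be satisfied in this sense, for each fixed plant and 32 fixed unit cubes as regions.

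## I. Introduction

Linear temporal logic (LTL) [1] can prescribe which regions the output of a plant must visit, in which order, and which regions it must avoid. Many synthesis methods first replace the plant with a finite transition system, whose size is exponential in the state dimension. Bisoffi and Dimarogonas [2] dispense with this step for linear plants. They let a Büchi automaton select the setpoint of an observer-based controller and model the loop as a hybrid system [3]. They then certify the acceptance condition through recurrence [4] of a set which, being defined by the output, is unbounded in the state space.

Their scheme makes the output reach the right regions in the right order. To conclude that the formula holds, they assume an additional low-level controller that keeps the output away from the wrong regions. This leaves a basic question: *which combinations of recurrence and avoidance can output feedback achieve at all?* We answer it for the plants of [2] in the standard setting of observer design, with white Gaussian noise on the inputs and sensors.

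Since the noise is unbounded, one may expect that an output returning forever to one bounded region must return to all of them. This is false. The only obstruction is that the non-recurrent points must form a convex set. Our contributions are as follows, for the plants in Assumption 1 and the bounded regions in Assumption 2.

1. Under every controller, the complement of the $\omega$-limit set of the output is almost surely convex (Theorem 1). The feedback law of [2], driven by a suitable reference, attains every open convex set (Theorem 2).
2. Boolean combinations of recurrence formulae admit an exact convex hull test. All feasible LTL formulae can be enforced, after a transient and with probability arbitrarily close to one, exactly when the regions are in convex position (Theorem 3). Neither criterion involves the plant, and neither a discretization nor a low-level controller is used.
3. With three or more outputs, no algorithm handles all formulae for general regions, even if the plant and the regions are fixed (Theorem 4).

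These results describe the limits of feedback over an infinite horizon. The controllers that attain them are slow, and their setpoints grow like $\sqrt{\log t}$. Some slowness is unavoidable: if one nonempty open set is eventually avoided, the time spent in a bounded set up to time $T$ grows more slowly than every positive power of $T$ (Theorem 1).

Temporal logic control of linear plants from partial measurements is studied through observers in [5], through abstractions of the Kalman filter in [6], and through belief-space optimization in [7]. These works give sufficient conditions or treat finite horizons. Limits valid for all output feedback laws are found in [8] for state covariances. Qualitative problems are undecidable for finite probabilistic automata [9], [10]. There the hidden dynamics is part of the instance, whereas here it is any one fixed linear plant.

Three ideas in our proofs come from elsewhere. Combining a Gaussian shift with Hölder's inequality is the usual route to dimension-free Harnack inequalities [11]. Lemma 3 is a quantitative, continuous-time version of Goodman's theorem on Gaussian samples [12]. Checking an uninformed player at a hidden position is a device from games of incomplete information [13].

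Section II formulates the problem. Section III treats arbitrary controllers, and Section IV gives the design and the results on LTL. Section V contains an example. Proofs are deferred to the appendix.

*Notation:* $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, $e_i$ is the $i$-th coordinate vector, and $\operatorname{conv}$ is the convex hull, with $\operatorname{conv}\emptyset=\emptyset$. For an integer $k\ge1$, $I_k:=[k,k+1]$. The operators $\square,\lozenge,\bigcirc$ mean *always*, *eventually*, *next*. The positive constants $c,c'$ may change from line to line.

## II. Preliminaries

The plant has state $\xi\in\mathbb R^\nu$, input $u\in\mathbb R^p$, output $y\in\mathbb R^p$ and measurement $z\in\mathbb R^p$:

$$d\xi=(A\xi+Bu)\,dt+E\,dw_1,\qquad y=C\xi,\qquad dz=y\,dt+R\,dw_2. \tag{1}$$

Here $z(0)=0$, and $W=(w_1,w_2)$ is a standard Brownian motion independent of $\xi(0)$, whose law is arbitrary but fixed.

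**Assumption 1.** We have $p\ge2$, $(A,B)$ is controllable, $(A,C)$ is observable, and $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ is invertible. Moreover, $\operatorname{im}B\subset\operatorname{im}E$ and $R$ is invertible.

Apart from $p\ge2$, the conditions on $(A,B,C)$ are those of [2, Assumption 4]. They associate with each $x\in\mathbb R^p$ a pair $(\xi_x,u_x)$, linear in $x$, such that

$$A\xi_x+Bu_x=0,\qquad C\xi_x=x. \tag{2}$$

Let $\xi^0,z^0$ be the signals in (1) for $u=0$. Integration by parts defines them for every continuous path $W$. A controller may use a random seed $\mathfrak s$, with $(\xi(0),\mathfrak s)$ independent of $W$. An outcome is a triple $\omega=(\xi(0),\mathfrak s,W)$.

Since $z-z^0$ depends only on $u$, the noise enters any feedback loop from $z$ to $u$ only through $z^0$. Well-posedness of the loop means that $z^0$ and the seed determine $u$ (cf. [14]). This motivates the next definition.

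**Definition 1.** A *controller* is a measurable map from $(z^0,\mathfrak s)$ to locally integrable inputs $u$ on $[0,\infty)$.

This covers well-posed nonlinear, hybrid, time-varying and randomized output feedback, with any amount of memory. Our impossibility results do not even need causality, and all controllers that we construct are causal. The controller has no exact sensor for membership in a region.

The set $\Omega$ of *recurrent outputs* is the $\omega$-limit set of $y$. Thus $x\in\Omega$ if $y$ visits every neighborhood of $x$ at arbitrarily large times. It is a closed set.

**Assumption 2.** The regions $Y_o\subset\mathbb R^p$, indexed by a finite alphabet $O$, are nonempty, open and bounded, with pairwise disjoint closures.

We allow a start-up transient, which ends at a deterministic time $t_0\ge1$ chosen by the designer.

**Definition 2.** The *list* of $y$ is the sequence of regions visited from $t_0$ on, with immediate repetitions deleted (cf. [15]). Suppose that some region is visited at arbitrarily large times, and that every such region meets $\Omega$. Then $y$ *generates* the infinite word given by its list, with the last letter repeated forever if the list is finite.

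Every visit enters the list, intended or not. The condition on $\Omega$ discards outputs whose returns to a region only graze its boundary in the limit. It plays the role of the closed balls inside the regions that trigger the jumps in [2]. The letters occurring infinitely often in a generated word are exactly those with $Y_o\cap\Omega\ne\emptyset$.

A generated word is *reduced*: two consecutive letters are equal only if the word is constant from there on. An LTL formula $\varphi$ over $O$ is *feasible* if it has a reduced model. Its *value* is

$$\operatorname{val}(\varphi):=\sup\ \mathbb P\{y\text{ generates a word satisfying }\varphi\},$$

where the supremum is over all controllers and all $t_0\ge1$.

## III. Recurrent outputs under an arbitrary controller

The noise can translate the output during a given time interval without leaving any trace in the measurement.

**Lemma 1.** Let Assumption 1 hold, and let $I=[s,s']$ with $1\le s<s'$. There are square-integrable functions $h_x$, linear in $x\in\mathbb R^p$ and supported in $[s-1,s'+1]$, with the following properties. The map $T_x$ that replaces $W$ with $W+\int_0^{\cdot}h_x\,dt$ leaves $z^0$ unchanged. Under every controller, it adds $x$ to $y$ on $I$ and leaves $y$ unchanged outside $(s-1,s'+1)$. Moreover, $\int|h_x|^2dt=x^TQx$, where $Q>0$ depends only on the length of $I$ and is nondecreasing in it.

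**Lemma 2.** In the setting of Lemma 1, let $f(x):=\mathbb P(T_x\mathcal A)$ for an event $\mathcal A$. If $x=\sum_i\alpha_ix_i$ with $\alpha_i>0$ and $\sum_i\alpha_i=1$, then

$$f(x)\le \exp\Big(\tfrac12\sum_i\alpha_i(x_i-x)^TQ(x_i-x)\Big)\prod_if(x_i)^{\alpha_i}. \tag{3}$$

The same holds for $f(x):=\mathbb P\{g\in S+x\}$, with $g\sim\mathcal N(0,Q^{-1})$ and $S$ a Borel set.

For instance, let $\mathcal A$ be the event that $y$ visits a set $Y$ during $I$. Then (3) bounds its probability in terms of the probabilities of visiting translates that surround $Y$. The constant does not depend on the controller or on the position of $I$. This yields our first main result.

**Theorem 1.** Under Assumption 1 and for every controller, the following hold almost surely.

*(i)* The set $\mathbb R^p\setminus\Omega$ is convex.

*(ii)* If $\Omega\ne\mathbb R^p$, then for each bounded set $Y$ there is a finite random $c$ such that, for all large $T$,

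$$\#\{k\le T:\ y\text{ visits }Y\text{ during }I_k\}\le e^{c\sqrt{\log T}}.$$

By (ii), an output that returns to a bounded set with positive frequency also enters every open obstacle at arbitrarily large times. Hence uniform return times, as certified in the noise-free setting of [2], cannot be combined with avoidance under Gaussian noise.

## IV. Setpoint scheme and satisfaction of LTL formulae

### A. Attaining a prescribed recurrent set

Choose $K,L$ so that $A-BK$ and $A-LC$ are Hurwitz. We use the feedback law of [2] with a deterministic Lipschitz reference $r$:

$$d\hat\xi=(A\hat\xi+Bu)\,dt+L(dz-C\hat\xi\,dt),\qquad u=-K(\hat\xi-\xi_{r(t)})+u_{r(t)}, \tag{4}$$

with $\hat\xi(0)=0$. Let $\zeta:=(\xi,\hat\xi)$, $\Pi x:=(\xi_x,\xi_x)$, $\tilde C:=[C\ \ 0]$, and

$$F:=\begin{bmatrix}A&-BK\\LC&A-BK-LC\end{bmatrix},\qquad \Gamma:=\begin{bmatrix}E&0\\0&LR\end{bmatrix}.$$

Then $F$ is Hurwitz and $d\zeta=F(\zeta-\Pi r)\,dt+\Gamma\,dW$. Therefore

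$$y(t)-r(t)=X(t)+\tilde Ce^{Ft}\big(\zeta(0)-\Pi r(0)\big)-\int_0^t\tilde Ce^{F(t-s)}\Pi\,\dot r(s)\,ds, \tag{5}$$

where $X:=\tilde CZ$ and $Z(t):=\int_0^te^{F(t-s)}\Gamma\,dW(s)$.

The covariance $\Sigma_t$ of $X(t)$ increases to a limit $\Sigma$, exponentially fast. By Lemma 1 and (5), a shift of the noise adds an arbitrary vector to $X(1)$. Hence $\Sigma\ge\Sigma_1>0$. In this subsection we choose output coordinates in which $\Sigma$ is the identity. Set

$$\rho_n:=\sqrt{2n\log2},\qquad \delta_n:=n^{-1/4}.$$

During $[2^n,2^{n+1}]$, the process $X$ explores the ball of radius $\rho_n$ and barely leaves it.

**Lemma 3.** Under Assumption 1, there is a summable sequence $(\beta_n)$ such that, for each $n\ge1$ and each $x$ with $|x|\le\rho_n-\delta_n$, the following both hold with probability at least $1-\beta_n$:

- $|X(t)|\le\rho_n+\delta_n$ for all $t\in[2^n,2^{n+1}]$;
- $|X(t)-x|\le\delta_n$ for some $t\in[3\cdot2^{n-1},2^{n+1}]$.

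We therefore place the setpoint far from the point to be visited, so that this point is just inside the explored ball. Take points $x_n$ with $|x_n|\le\rho_n$ and unit vectors $\theta_n$, for $n\ge1$. If finitely many $x_n$ violate the bound, replace them with $0$. Define

$$r_n:=x_n+(\rho_n-\delta_n)\theta_n. \tag{6}$$

Let $r=r_1$ on $[0,4]$. For $n\ge2$, during $[2^n,3\cdot2^{n-1}]$ the reference moves at constant speed along three legs:

1. from $r_{n-1}$, in direction $\theta_{n-1}$, to the sphere of radius $4\rho_n$ about the origin;
2. along a shortest arc of this sphere, to the ray from $r_n$ in direction $\theta_n$;
3. along this ray to $r_n$.

It then rests at $r_n$ until time $2^{n+1}$. The second leg uses $p\ge2$. Let $J_n$ be the time interval made of the third leg towards $r_n$, the rest at $r_n$, and the following first leg.

**Proposition 1.** Under Assumption 1, there are numbers $\varepsilon_N\to0$, independent of the sequence $(x_n,\theta_n)$, such that with probability at least $1-\varepsilon_N$, for all $n\ge N$:

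*(a)* $\theta_n^T(y(t)-x_n)\ge-4\delta_n$ for all $t\in J_n$;

*(b)* $|y(t)-x_n|\le2\delta_n$ for some $t\in J_n$;

*(c)* $|y(t)|\ge\rho_n$ for all $t$ between $J_n$ and $J_{n+1}$.

In particular, (a)–(c) hold almost surely for all large $n$. Moreover, $\theta_n^T(y(2^{n+1})-x_n)\to\infty$ in probability.

It follows that convexity is the only restriction on the open set $\mathbb R^p\setminus\Omega$.

**Theorem 2.** Under Assumption 1, for every open convex set $U\subset\mathbb R^p$ there is a reference for which (4) gives $\Omega=\mathbb R^p\setminus U$ almost surely.

### B. Formulae that can be enforced

Call a nonempty set $O'\subset O$ *separable* if

$$Y_o\not\subset\operatorname{conv}\bigcup_{o'\in O\setminus O'}Y_{o'}\qquad\text{for each }o\in O'. \tag{7}$$

A letter $o$ is *exposed* if $\{o\}$ is separable. The regions are in *convex position* if all letters are exposed.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\varphi$ be an LTL formula.

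*(i)* If $\operatorname{val}(\varphi)>0$, then $\varphi$ has a reduced model whose infinitely repeated letters form a separable set. If $\varphi$ has a reduced model made of exposed letters, then $\operatorname{val}(\varphi)=1$, and controllers (4) approach this value.

*(ii)* All feasible formulae have value one if and only if the regions are in convex position.

*(iii)* Let $\varphi$ be a Boolean combination of formulae $\square\lozenge o$. Suppose that, for some separable $O'$, it becomes true when $\square\lozenge o$ is read as "$o\in O'$". Then a controller (4) satisfies $\varphi$ with probability one. If there is no such $O'$, every controller satisfies $\varphi$ with probability zero.

*Remark 1:* Suppose that the regions are interiors of rational polytopes given by their vertices. Then (7) is checked by one linear program per vertex, so the test in (iii) is in NP. In convex position, it suffices to find an accepting lasso in a Büchi automaton for

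$$\varphi\wedge\bigwedge_{o\in O}\square\big((o\wedge\bigcirc o)\Rightarrow\square o\big).$$

In both cases the plant enters only through $K$, $L$, (2) and one Lyapunov equation for $\Sigma$. As in [2], the number of arithmetic operations is polynomial in $\nu$. Unlike in [2], the automaton is advanced by a timer, and the setpoints eventually lie outside the regions. △

### C. Undecidability without convex position

No effective criterion closes the gap in Theorem 3(i). Let $p\ge3$. For $v\in\mathbb Z^2$, set $\bar v:=(2v_1,2v_2,0,\dots,0)\in\mathbb R^p$. Consider the 32 unit cubes

$$a_v:=\bar v+(0,1)^p,\qquad b_v:=a_v+2e_p,\qquad v\in V:=\{-1,0,1,2\}^2, \tag{8}$$

which we also use as letters. They satisfy Assumption 2.

**Theorem 4.** Fix any plant satisfying Assumption 1 with $p\ge3$, and the regions (8). No algorithm decides, given an LTL formula $\varphi$, whether $\operatorname{val}(\varphi)=1$. This remains true if only causal controllers are allowed.

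Intuitively, a formula can force a fast sweep over the cubes. The controller does not know its position, so the sweep must be correct for many translations at once. This amounts to tiling a large square.

## V. Example

Consider one robot of [2, Sec. V], a planar point mass with viscous friction whose position is measured. Add isotropic force and sensor noise of any positive intensity. Assumption 1 holds, and equal gains on the two axes give $\Sigma=\operatorname{diag}(\sigma^2,\sigma^2)$ for some $\sigma>0$.

Let $Y_{o_2}$ and $Y_{o_3}$ be the open unit discs centered at $(-d,0)$ and $(d,0)$, with $d>2$. Let the charging station $Y_{o_1}$ be the open disc of radius $1/2$ centered at $(0,h)$.

If $|h|\le1/2$, then $o_1$ is not exposed. By Theorem 3(iii), the task

$$\square\lozenge o_1\wedge\neg\square\lozenge o_2\wedge\neg\square\lozenge o_3 \tag{9}$$

has probability zero under every controller, however large $d$ is. On the other hand, $\{o_1,o_2\}$ and $\{o_1,o_3\}$ are separable. The robot can charge forever while eventually avoiding either one of the other discs, but not both.

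If $|h|>1/2$, the discs are in convex position, and (9) can be satisfied almost surely. The delivery formula of [2],

$$\square\lozenge o_2\wedge\square(o_2\Rightarrow\bigcirc o_3)\wedge(\square\lozenge o_2\Rightarrow\square\lozenge o_1),$$

has the reduced model $(o_2o_3o_1)^\omega$ and hence value one. For $h=1$, one can let $x_n$ cycle through $(-d,0),(d,0),(0,5/4)$ and $\theta_n$ through $-e_1,e_1,e_2$. In the original coordinates, the setpoints (6) are $x_n+\sigma(\rho_n-\delta_n)\theta_n$.

## VI. Conclusions

For the noisy linear plants of Assumption 1, the sets of recurrent outputs attainable by output feedback are exactly the complements of open convex sets. For bounded regions with disjoint closures, we have solved LTL synthesis without discretization in two cases: Boolean combinations of recurrence formulae in any layout, and all formulae in convex position. The general problem is undecidable with three or more outputs. Its decidability with two outputs remains open.

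## Appendix

**Proof of Lemma 1.** By controllability, there is a bounded input $\tilde u$, linear in $x$, that takes the noise-free state $\tilde\xi$ from $0$ at time $s-1$ to $\xi_x$ at time $s$. Let it equal $u_x$ on $I$, take the state back to $0$ at time $s'+1$, and vanish elsewhere. Use the same two transfers for all intervals. Choose $E'$ with $EE'=B$, and set

$$h_x:=(E'\tilde u,\ -R^{-1}C\tilde\xi).$$

The shift adds $\tilde\xi$ to $\xi^0$, and its two contributions to $z^0$ cancel. Thus $u$ is unchanged and $y$ is increased by $C\tilde\xi$, which equals $x$ on $I$. If $h_x=0$, then $x=0$, so $Q>0$. The dependence of $Q$ on the length follows from the construction. ∎

**Proof of Lemma 2.** The Cameron–Martin formula [16] states that

$$e^{x^TQx/2}\,\mathbb P(T_x\mathcal A)=\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\Big(-\int h_x^T\,dW\Big)\Big].$$

The exponent on the right is linear in $x$, so Hölder's inequality shows that the right side is log-convex in $x$. This is (3), because $\sum_i\alpha_ix_i^TQx_i-x^TQx=\sum_i\alpha_i(x_i-x)^TQ(x_i-x)$. For the second claim, use in the same way

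$$e^{x^TQx/2}\,\mathbb P\{g\in S+x\}=\mathbb E\big[\mathbf 1_S(g)e^{-x^TQg}\big].\qquad ∎$$

**Proof of Theorem 1.**

*Independent translations.* Fix $j\in\{0,1,2\}$ and consider the integers $k\ge1$ congruent to $j$ modulo 3. Let $h^k_x$ be given by Lemma 1 for $I_k$. These functions have a common matrix $Q$. For different $k$, their supports overlap at most in endpoints. Define

$$g_k:=Q^{-1}\Big(\int (h^k_{e_i})^T dW\Big)_{i=1}^p,\qquad W^\perp:=W-\sum_k\int_0^{\cdot}h^k_{g_k}\,dt.$$

The sum is locally finite. The $g_k$ are independent with law $\mathcal N(0,Q^{-1})$. They are jointly Gaussian with $W^\perp$ and uncorrelated with it. Hence they are independent of the $\sigma$-field $\mathcal F_j$ generated by $(\xi(0),\mathfrak s,W^\perp)$.

By Lemma 1, $W$ and $W^\perp$ produce the same $z^0$, and thus the same $u$. Consequently

$$y(t)=\gamma_k(t)+g_k\qquad(t\in I_k),$$

where $\gamma_k$ is an $\mathcal F_j$-measurable continuous curve.

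For an open ball $D$, the events that $y$ visits $D$ during $I_k$ are therefore conditionally independent given $\mathcal F_j$. Their conditional probabilities $\pi_k(D)$ are the $\mathcal N(0,Q^{-1})$-measures of the open sets $D-\gamma_k(I_k)$. By Lemma 2, $x\mapsto\pi_k(D+x)$ satisfies (3).

Doing this for all three $j$ defines $\pi_k$ for all $k$. Apply the two Borel–Cantelli lemmas conditionally, in each residue class. Almost surely, for all balls $D$ with rational center and radius,

$$y\text{ eventually avoids }D\iff\sum_k\pi_k(D)<\infty. \tag{10}$$

*Item (i).* Fix an outcome satisfying (10), and let $x_0,x_1\notin\Omega$. Choose a rational $\eta>0$ such that the balls of radius $3\eta$ about both points are eventually avoided. Choose rational points $x_i'$ with $|x_i'-x_i|<\eta$, and let $D$ be the open ball of radius $2\eta$ about the origin.

For rational $\alpha\in(0,1)$, put $x'_\alpha:=(1-\alpha)x_0'+\alpha x_1'$. By (3), Hölder's inequality and (10),

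$$\sum_k\pi_k(D+x'_\alpha)\le c\Big(\sum_k\pi_k(D+x_0')\Big)^{1-\alpha}\Big(\sum_k\pi_k(D+x_1')\Big)^{\alpha}<\infty.$$

So each $D+x'_\alpha$ is eventually avoided. These open balls cover the segment from $x_0$ to $x_1$, which therefore misses $\Omega$.

*Item (ii).* Fix a residue class $j$, a rational ball $D$ and a rational $x$. All sums are now over this class. Work on the $\mathcal F_j$-measurable event that $S:=\sum_k\pi_k(D)$ is finite. Apply (3) to the points $0$ and $x/\alpha$, with weights $1-\alpha$ and $\alpha$. Using $\pi_k\le1$ and then Hölder's inequality, we obtain

$$\sum_{k\le T}\pi_k(D+x)\le e^{x^TQx/(2\alpha)}\sum_{k\le T}\pi_k(D)^{1-\alpha}\le e^{x^TQx/(2\alpha)}\,T^\alpha(1+S).$$

With $\alpha=(\log T)^{-1/2}$, the right side is at most $(1+S)e^{c\sqrt{\log T}}$.

Take $T=2^i$. By Markov's inequality and the Borel–Cantelli lemma, the number of intervals with a visit to $D+x$ exceeds $i^2$ times this bound for only finitely many $i$, almost surely. Monotonicity in $T$ gives a bound $e^{c'\sqrt{\log T}}$ for all large $T$.

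If $\Omega\ne\mathbb R^p$, some rational ball $D$ is eventually avoided, so $S<\infty$ in all three classes. Finitely many rational translates of $D$ cover $Y$, and (ii) follows. ∎

**Proof of Lemma 3.** It suffices to consider large $n$. Write $\rho=\rho_n$ and $\delta=\delta_n$. Then $e^{-\rho^2/2}=2^{-n}$ and $\rho\delta\ge n^{1/4}$. The covariance of $Z(t)$ is bounded, so uniformly in $t$,

$$\mathbb P\{|Z(t)|>n\}\le ce^{-c'n^2}. \tag{11}$$

*Confinement.* Divide $[2^n,2^{n+1}]$ into $2^nn^3$ intervals $[t,t+n^{-3}]$. Since $\Sigma_t$ is at most the identity,

$$\mathbb P\{|X(t)|>\rho+\delta/2\}\le c\rho^pe^{-(\rho+\delta/2)^2/2}\le cn^p2^{-n}e^{-\rho\delta/2}.$$

For $s$ in such an interval,

$$Z(s)-Z(t)=e^{F(s-t)}Z(t)-Z(t)+e^{F(s-t)}\int_t^se^{-F(s'-t)}\Gamma\,dW(s').$$

The first difference on the right is $O(n^{-2})$ if $|Z(t)|\le n$. Each component of the integral is a Gaussian martingale of variance $O(n^{-3})$. By the reflection principle and (11), the probability that $\sup_s|X(s)-X(t)|>\delta/2$ is at most $ce^{-c'n^2}$. Thus confinement fails with probability at most

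$$cn^{p+3}e^{-\rho\delta/2}+c\,2^nn^3e^{-c'n^2},$$

which is summable.

*Visit.* Let $t_i:=3\cdot2^{n-1}+in^2$ for $0\le i\le M_n:=\lfloor2^{n-1}/n^2\rfloor$. Given the past up to $t_i$, the vector $X(t_{i+1})$ is Gaussian with mean $\tilde Ce^{Fn^2}Z(t_i)$ and covariance $\Sigma_{n^2}$. If $|Z(t_i)|\le n$, these differ from zero and from the identity by $O(e^{-n})$.

The ball of radius $\delta/2$ about $x$ lies within distance $\rho-\delta/2$ of the origin. The conditional density on it is then at least $ce^{-(\rho-\delta/2)^2/2}$. So the conditional probability of landing in it is at least

$$q_n:=c\,\delta^p2^{-n}e^{\rho\delta/2}.$$

By successive conditioning and (11), all trials fail with probability at most $e^{-M_nq_n}+cM_ne^{-c'n^2}$. Since $M_nq_n\ge n$ for large $n$, this is summable. No bound depends on $x$. ∎

**Proof of Proposition 1.** We have $|r_n|\le2\rho_n$, so the legs are well defined and have total length at most $c\rho_n$. Thus $|\dot r(t)|\le c\sqrt{\log t}/t$ for almost all $t\ge4$. Since $F$ is Hurwitz, the last two terms of (5) have norm at most

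$$c(1+|\xi(0)|)e^{-c't}+c\sqrt{\log t}/t\qquad(t\ge4),$$

uniformly over the sequences. Outside an event whose probability tends to zero with $N$, this is at most $\delta_n$ on $[2^n,2^{n+1}]$ for all $n\ge N$.

Discard also the exceptional events of Lemma 3 for $n\ge N$ and $x=-(\rho_n-\delta_n)\theta_n$. Then (b) follows from (6), and

$$|y-r|\le\rho_n+2\delta_n\qquad\text{on }[2^n,2^{n+1}].$$

On $J_n\subset[2^n,2^{n+2}]$ we have $\theta_n^T(r-x_n)\ge\rho_n-\delta_n$. Together with $\rho_{n+1}-\rho_n\le\delta_n$, this gives (a). Between $J_n$ and $J_{n+1}$ we have $|r|=4\rho_{n+1}$, which gives (c). Finally, $r(2^{n+1})=r_n$, and $y(t)-r(t)$ is bounded in probability by (5). This proves the last claim. ∎

**Proof of Theorem 2.** If $U=\mathbb R^p$, take $\theta_n=e_1$ and $x_n=\rho_ne_1$. Then (a) and (c) give $|y(t)|\to\infty$.

Otherwise, choose a sequence $x_n$ in $\mathbb R^p\setminus U$ that has every point of this set as a cluster point. By repeating terms, we can arrange that $|x_n|\le\rho_n$ for large $n$. By convexity, there are unit vectors $\theta_n$ with $\theta_n^T(x-x_n)\le0$ for all $x\in U$.

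Property (b) gives $\mathbb R^p\setminus U\subset\Omega$. If a closed ball of radius $2\eta$ lies in $U$, then $\theta_n^T(x-x_n)\le-\eta$ on the concentric ball of radius $\eta$. By (a) and (c), the smaller ball is eventually avoided. Hence $U\cap\Omega=\emptyset$. ∎

**Proof of Theorem 3.**

*Necessary conditions.* Consider an outcome for which $\mathbb R^p\setminus\Omega$ is convex and $y$ generates a word. Let $O'$ be the set of its infinitely repeated letters. The regions outside $O'$ miss $\Omega$, and so does their convex hull. Each region in $O'$ meets $\Omega$. Hence $O'$ is separable.

By Theorem 1, this proves the first part of (i) and the last part of (iii). If $o$ is not exposed, it also shows that the feasible formula $\square o$ has value zero. This proves necessity in (ii).

*Sufficient conditions.* Let $O'$ be separable, and let $U$ be the open convex set on the right of (7). Let $o\in O'$. Since $Y_o$ is open and $U$ is the interior of $\overline U$, there is a point $x^o\in Y_o\setminus\overline U$. Choose a unit vector $\theta^o$ and $\eta>0$ with $(\theta^o)^T(x-x^o)\le-\eta$ on $U$.

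Suppose that $(x_n,\theta_n)=(x^o,\theta^o)$, that $n$ is large, and that (a)–(c) hold. During $J_n$, the output then visits $Y_o$ and no region outside $O'$. It visits no region between $J_n$ and $J_{n+1}$, because the regions are bounded. If this happens for infinitely many $n$, then $x^o\in\Omega$.

For (iii), cycle through the pairs $(x^o,\theta^o)$, $o\in O'$. Almost surely, $y$ generates a word whose infinitely repeated letters are exactly $O'$.

For (i), let $\mathfrak o_0\mathfrak o_1\cdots$ be a reduced model made of exposed letters. For each exposed $o$, take the pair constructed from $O'=\{o\}$. Fix a large $N$, use the pair of $\mathfrak o_i$ at step $n=N+i$, and let $t_0:=\min J_N$. With probability at least $1-\varepsilon_N$, the output generates exactly this model. This completes (i), and sufficiency in (ii) follows. ∎

**Proof of Theorem 4.** A domino system consists of tiles $\{1,\dots,q\}$ and two sets $H_1,H_2$ of ordered pairs of tiles. A tiling of a subset of $\mathbb Z^2$ is a map $\tau$ to the tiles such that $(\tau(x),\tau(x+e_i))\in H_i$ whenever both points are in the subset. It is undecidable whether a domino system tiles $\mathbb Z^2$ [17]. By compactness, it does so exactly when it tiles every finite square.

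Order $V$ lexicographically, so that $v_*:=(2,2)$ is last. Call $v$ the *offset* of $a_v$ and $b_v$. The offsets $0,e_1,e_2$ and their regions are called *inner*. A list is *legal* if it is the concatenation, in this order, of the blocks

$$a_v(b_va_v)^{\tau_v},\qquad v\in V,$$

where $\tau_v\in\{1,\dots,q\}$ and $(\tau_0,\tau_{e_i})\in H_i$ for $i=1,2$.

There are finitely many legal lists, each of length at most $\Lambda:=16(2q+1)$. We can therefore compute an LTL formula $\varphi$ whose models are the legal lists followed by $a_{v_*}^\omega$. We prove that $\operatorname{val}(\varphi)=1$ if and only if the domino system tiles $\mathbb Z^2$.

*Part 1: a tiling gives value one.* We need fast open-loop motions.

**Lemma 4.** Let $\gamma:\mathbb R\to\mathbb R^p$ be smooth and supported in $[0,1]$. For each $\kappa\in(0,1]$, the noise-free plant has a solution whose state and input are supported in $[0,1]$ and whose output is $\gamma(t/\kappa)+O(\kappa)$, uniformly in $t$.

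*Proof.* Let $G(s):=C\operatorname{adj}(s-A)B$ and $\Delta:=\det G$. The determinant of the system matrix equals $\det(s-A)\det(C(s-A)^{-1}B)$ and is nonzero at $s=0$. Hence $\Delta$ is a nonzero polynomial. Write $\partial=d/dt$. For smooth $f$ supported in $[0,1]$, the state and input

$$\operatorname{adj}(\partial-A)\,B\operatorname{adj}G(\partial)f,\qquad \det(\partial-A)\operatorname{adj}G(\partial)f$$

form a solution with output $\Delta(\partial)f$.

Let $\psi_i$ be a real basis of the finite-dimensional kernel of $\Delta(-\partial)$. A smooth function supported in $[0,1]$ and orthogonal to all $\psi_i$ has the form $\Delta(\partial)f$ with $f$ as above. Indeed, solve for $f$ forward from zero data. By variation of constants, $f$ vanishes after time 1.

Choose smooth $\psi_i^*$ supported in $[0,1]$ and biorthogonal to the $\psi_i$. Then

$$\gamma(t/\kappa)-\sum_i\psi_i^*(t)\int_0^\kappa\psi_i(s)\gamma(s/\kappa)\,ds$$

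is orthogonal to all $\psi_i$, and the integrals are $O(\kappa)$. □

Let $\tau$ tile $\mathbb Z^2$, and fix $\varepsilon>0$. Put $\lambda(y):=y_1+y_2-y_p$. We have $\lambda<10$ on all regions, and $\lambda<8$ on all regions except $a_{v_*}$. Choose $x^*\in a_{v_*}$ with $\lambda(x^*)=9$.

Apply Proposition 1 to the constant sequence given by $x^*$ and the half-space $\{\lambda\ge9\}$. Call the resulting output $y^\flat$. Let $t_0:=2^{N+1}$ and $\chi:=y^\flat(t_0)$. For large $N$, the following hold with probability at least $1-\varepsilon$:

- $\lambda(\chi)\ge11$, and $x^*$ is a recurrent point of $y^\flat$;
- at each $t\ge t_0$, either $\lambda(y^\flat(t))\ge8.5$, or $y^\flat(t)$ is at maximum-norm distance at least 1 from all regions.

By (5), $\chi$ has a density. Hence there are an integer $m$ and $\eta\in(0,1/6)$ such that, outside a further event of probability at most $\varepsilon$, we have $|\chi|_\infty\le m$ and each coordinate of $\chi$ is farther than $\eta$ from $\mathbb Z$.

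Define a closed polygonal curve $\gamma$, with the last coordinate regarded as height.

1. Go straight from $0$ to $(m+1)(e_1+e_2-e_p)$.
2. Moving at height $-m-1$, visit in lexicographic order the points $\mu\in\mathbb Z^{p-1}$ with $|\mu|_\infty\le m+4$. At each $\mu$, make $\tau(\lfloor\mu_1/2\rfloor,\lfloor\mu_2/2\rfloor)$ vertical round trips to height $m+4$.
3. Return at constant height to $(m+1)(e_1+e_2-e_p)$, and then straight to $0$.

Parametrize $\gamma$ smoothly on $[0,1]$, stopping to infinite order at the corners and ends. Add the input of Lemma 4, delayed by $t_0$, to the input producing $y^\flat$. This is a causal controller.

By continuity of $y^\flat$, for small $\kappa$ and outside a third event of probability at most $\varepsilon$, its output satisfies

$$\big|y(t)-\chi-\gamma\big((t-t_0)/\kappa\big)\big|_\infty<\eta\quad\text{on }[t_0,t_0+\kappa],\qquad |y-y^\flat|_\infty<\eta\quad\text{afterwards}.$$

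On the first and last segments, $\lambda(y)>10$. On the horizontal segments, $y_p<0$. No region is visited on any of these segments.

Let $\mu^0:=-(\lfloor\chi_1\rfloor,\dots,\lfloor\chi_{p-1}\rfloor)$. A round trip meets the regions of offset $v$ exactly when $\mu=\mu^0+(2v_1,2v_2,0,\dots,0)$. It then produces the letters $a_vb_va_v$. The list of the sweep is thus legal, with

$$\tau_v=\tau\big((\lfloor\mu^0_1/2\rfloor,\lfloor\mu^0_2/2\rfloor)+v\big).$$

Afterwards only $a_{v_*}$ is visited. Since $y=y^\flat$ after $t_0+1$, we have $x^*\in\Omega$. Hence $\varphi$ is satisfied with probability at least $1-3\varepsilon$.

*Part 2: value one gives a tiling.* Take a controller and $t_0\ge1$ for which the event $\mathcal S$ that the list is legal has probability at least $1-\varepsilon$, with $\varepsilon$ small. Below, visits always take place at times $t\ge t_0$, and the time of a first visit means the infimum of the visit times. No constant depends on $\varepsilon$, $t_0$ or the controller.

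For an integer $\ell\ge1$, let

$$I_{k,\ell}:=[\max(1,k-\ell),\ k+\ell]\supset I_k.$$

For $x\in\mathbb Z^2$, let $T_{k,x}$ be the shift of Lemma 1 that adds $\bar x$ to $y$ on $I_{k,\ell}$. On this interval, it turns a visit to offset $v$ into a visit to offset $v+x$. It does not change $y$ outside $(k-\ell-1,k+\ell+1)$.

**Lemma 5.** Fix $\ell$ and $x\in\mathbb Z^2$. There are $c,\alpha>0$ with the following property. Let $\mathcal E_k\subset\mathcal S$, $k\ge1$, be events such that on $\mathcal E_k$ an inner region is visited during $I_k$. If $\sum_k\mathbb P(T_{k,x}\mathcal E_k)\le s\le1$, then $\sum_k\mathbb P(\mathcal E_k)\le cs^\alpha$.

*Proof.* Split the events into finitely many classes according to two offsets. The first, $v$, is an inner offset visited during $I_k$. The second, $v^\circ$, is the offset of the last region visited up to time $k-\ell-1$, chosen arbitrarily if there is none. Since $s\le1$, it suffices to treat one class.

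Every inner offset is interior to $\operatorname{conv}(V\setminus\{v^\circ\})$. Thus $v-\beta x$ belongs to this hull for some $\beta>0$. This gives a convex combination with positive weights

$$0=\alpha x+\sum_{v'\in V'}\alpha_{v'}(v'-v),\qquad V'\subset V\setminus\{v^\circ\}. \tag{12}$$

Fix $v'\in V'$ and consider an outcome in $T_{k,v'-v}\mathcal E_k$. Up to time $k-\ell-1$, its list has at most $\Lambda$ letters and does not end with offset $v'$. During $I_k$, it visits offset $v'$. Hence one of its first $\Lambda+1$ letters begins in $[k-\ell-1,k+1]$.

A given outcome has this last property for at most $(\Lambda+1)(\ell+3)$ values of $k$. Therefore

$$\sum_k\mathbb P(T_{k,v'-v}\mathcal E_k)\le(\Lambda+1)(\ell+3). \tag{13}$$

The intervals $I_{k,\ell}$ have length at most $2\ell$. Applying (3) to (12), we get, with $c$ independent of $k$,

$$\mathbb P(\mathcal E_k)\le c\,\mathbb P(T_{k,x}\mathcal E_k)^\alpha\prod_{v'\in V'}\mathbb P(T_{k,v'-v}\mathcal E_k)^{\alpha_{v'}}.$$

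Sum over $k$, and use Hölder's inequality and (13). □

*The inner visits are close in time.* Let $\mathcal G\subset\mathcal S$ be the event that, in addition, any two inner visits are at most 3 time units apart. Take $\ell=1$. For an inner offset $v$, let $\mathcal E_k^v\subset\mathcal S$ be the event that offset $v$ is visited during $I_k$ and that some inner region is visited after time $k+2$. These events cover $\mathcal S\setminus\mathcal G$.

An outcome in $T_{k,v_*-v}\mathcal E^v_k$ visits offset $v_*$ and later an inner region, so its list is not legal. Its first visit to offset $v_*$ lies in $[k-2,k+1]$. Indeed, the unshifted outcome is legal, and so it cannot have visited $v_*$ by time $k-2$. Each outcome thus belongs to at most four of these shifted events, and

$$\sum_k\mathbb P(T_{k,v_*-v}\mathcal E_k^v)\le4\varepsilon.$$

By Lemma 5, $1-\mathbb P(\mathcal G)\le\varepsilon':=\varepsilon+c\varepsilon^\alpha$, which tends to zero with $\varepsilon$.

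*Translations of one outcome.* Fix an integer $M\ge1$, and now take $\ell:=6M+4$. Partition $\mathcal G$ into the events $\mathcal G_k$ on which the first inner visit lies in $[k,k+1)$. On $\mathcal G_k$, all inner visits lie in $[k,k+4]$.

For $x\in\{0,\dots,M\}^2$, let $\mathcal E_{k,x}$ consist of those $\omega\in\mathcal G_k$ for which $T_{k,-x}\omega$ visits an inner region during $I_{k,\ell}$ but is not in $\mathcal G$. The first inner visit of such a shifted outcome lies in $[k-\ell-1,k+\ell]$. Therefore

$$\sum_k\mathbb P(T_{k,-x}\mathcal E_{k,x})\le(2\ell+2)\varepsilon'.$$

By Lemma 5, for small $\varepsilon$ the events $\mathcal E_{k,x}$ have total probability less than $\mathbb P(\mathcal G)$. Choose $k$ and $\omega\in\mathcal G_k$ outside all of them, and set $\omega_x:=T_{k,-x}\omega$.

We claim that $\omega_x\in\mathcal G$, and that its inner visits lie in

$$[\,k-3(x_1+x_2),\ k+4+3(x_1+x_2)\,].$$

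In particular, they lie in $I_{k,\ell}$. The claim holds for $x=0$. Suppose that it holds for $x$, and that $x+e_i$ is in the square. Being legal, $\omega_x$ visits $a_{e_i}$ at some time $t$ in the displayed interval. Then $\omega_{x+e_i}$ visits $a_0$ at time $t$. By the choice of $\omega$, it belongs to $\mathcal G$, so all its inner visits are within 3 of $t$. The claim follows by induction.

*The tiling.* Write $\tau_v(\omega_x)$ for the exponents in the legal list of $\omega_x$, and set $\tau(x):=\tau_0(\omega_x)$. During $I_{k,\ell}$, the outcome $\omega_x$ visits $a_{e_i}$ and $b_{e_i}$ at exactly the times when $\omega_{x+e_i}$ visits $a_0$ and $b_0$, respectively. Neither outcome has inner visits at other times. Hence $\tau_{e_i}(\omega_x)=\tau(x+e_i)$.

Legality of $\omega_x$ now gives $(\tau(x),\tau(x+e_i))\in H_i$. So $\tau$ tiles $\{0,\dots,M\}^2$. Since $M$ is arbitrary, the domino system tiles $\mathbb Z^2$.

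Part 1 uses a causal controller and Part 2 applies to all controllers, so the reduction is valid for both classes. ∎
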